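# JUSTIFYING THE JONKER–VOLGENANT TRANSFORMATION BY ONE REVERSAL

Claude

*Autonomous unpublished manuscript*

We prove the Jonker–Volgenant transformation of the asymmetric traveling salesman problem correct by reversing one segment of a tour. The argument is given for finite weights and then extended to every problem that has a tour of finite value.

Traveling salesman problem

## 1. Introduction

Algorithms for the symmetric traveling salesman problem (TSP) can be applied to asymmetric problems once the nodes are split. Karp [4] records a reduction of this kind for hamiltonian circuits, with three copies of each node. Jonker and Volgenant [3] need only two copies, joined by an edge of weight $-M$ with $M$ large. They show that every optimal solution of the resulting symmetric problem yields an optimal solution of the original one.

Before comparing values, their proof makes two claims whose verification is left to the reader. First, an optimal solution contains all the edges of weight $-M$. This calls for an estimate on the values of whole tours. Second, a finite solution containing these edges passes through them all in the same sense. This calls for a separate structural argument. Kowalik and Majewski [6, Lemma 2.1] give such an argument by orienting one perfect matching and contracting another, but they impose the first claim as a constraint.

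We replace both steps by a single exchange, made at the first place where a solution departs from the desired form. The proof in [3] is already brief, and the saving is in the number of arguments: one comparison of two edges with two others does the work of both the estimate and the matching argument. For finite weights it also gives a bound on $M$ that does not depend on the number of nodes.

The exchange is the classical 2-opt move of Croes [2] and Lin [7]. Using exchanges to determine the shape of an optimal tour is standard for solvable cases of the TSP; see Burkard et al. [1] and, for tours alternating between two node sets, Misiurewicz [8]. We know of no earlier use of it to prove this theorem.

Section 2 contains the proof, which relies on no cited result. Section 3 admits infinite weights, and Section 4 comments on the size of $M$ and on 2-optimality.

## 2. Reversing one segment

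Let $N=\{1,\ldots,n\}$ with $n\ge2$, and write TSP($C$) for the problem with real weights $c_{ij}$, $i\ne j$. Put $\bar c_{ij}=c_{ij}$ for $i\neq j$ and $\bar c_{ii}=-M$. The symmetric problem TSP($\tilde C$) of [3] has nodes $i$ and $i^*=i+n$ for $i\in N$. The edge between $i^*$ and $j$ has weight $\bar c_{ij}$, and all other edges have weight $\infty$. We take $M$ so large that

$$-M+\bar c_{ab}<c_{ai}+c_{ib}\qquad\text{whenever } a\ne i \text{ and } b\ne i. \tag{1}$$

Every $M>3\max_{i\ne j}|c_{ij}|$ will do.

The *lift* of a tour of TSP($C$) is obtained by inserting $i^*$ directly after each node $i$. Lifting lowers the value of every tour by exactly $nM$. So we need only show that an optimal solution of TSP($\tilde C$) is a lift.

Since lifts have finite value, an optimal solution alternates between unstarred and starred nodes:

$$i_1\to j_1^*\to i_2\to j_2^*\to\cdots\to i_n\to j_n^*\to i_1 .$$

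The two neighbours of $i_1$ are distinct, so we may choose the direction such that $j_n\ne i_1$.

Suppose that $j_k\ne i_k$ for some $k$. Take the first such $k$ and write $i=i_k$, $a=j_k$. The starred nodes before $a^*$ are $i_1^*,\ldots,i_{k-1}^*$, so $i^*$ comes after $a^*$. The successor $b$ of $i^*$ is not $i$, for that would put $i^*$ last and $i$ first, contrary to $j_n\neq i_1$. Now reverse the segment from $a^*$ to $i^*$:

$$i\to[\,a^*\to\cdots\to i^*\,]\to b\qquad\text{becomes}\qquad i\to[\,i^*\to\cdots\to a^*\,]\to b .$$

As $\tilde C$ is symmetric, the only change in value is that $c_{ai}+c_{ib}$ is replaced by $-M+\bar c_{ab}$. By (1) this contradicts optimality. Hence $j_k=i_k$ for all $k$, and the solution is a lift.

We have thus obtained the theorem of Jonker and Volgenant:

**Theorem.** *Let $C$ have finite off-diagonal weights and let $M$ satisfy* (1). *The optimal solutions of* TSP($\tilde C$) *are, up to direction, exactly the lifts of the optimal solutions of* TSP($C$). *Deleting the starred nodes from such a lift and adding $nM$ to its value gives an optimal solution of* TSP($C$) *and its value.*

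## 3. Admitting infinite weights

Suppose that some arcs are forbidden by the weight $\infty$, but that TSP($C$) has a finite optimal value $z$. This assumption is implicit in [3], where the optimal solutions are lifts of finite value. A reversal might now introduce a forbidden edge, so we reduce to the finite case.

Form $B$ from $C$ by replacing the infinite weights by a finite number, so large that every tour using a forbidden arc has value above $z$. Then TSP($B$) and TSP($C$) have the same optimal solutions and the same optimal value. Let $M$ satisfy (1) for $B$.

By the theorem, every solution has value at least $z-nM$ under $\tilde B$, with equality exactly for the lifts of these optimal solutions. Passing from $\tilde B$ to $\tilde C$ lowers no weight and leaves the values of those lifts unchanged. This proves:

**Corollary.** *If $C$ has weights in $\mathbb R\cup\{\infty\}$ and* TSP($C$) *has a tour of finite value, then the conclusion of the theorem holds for all sufficiently large $M$.*

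## 4. Remarks

In this section all off-diagonal weights of $C$ are finite.

Condition (1) shows that $M$ need not be very large. For nonnegative weights it holds as soon as $M>\max_{i\ne j}c_{ij}$. (For positive weights, Kleiman [5] mentions the choice $M=\max_{i\ne j}c_{ij}$ without proof.) For nonnegative weights that obey the triangle inequality, it holds for every $M>0$.

The bound $M>\max_{i\ne j}c_{ij}$ for nonnegative weights cannot be lowered in general, for any $n\ge3$. Let $c_{2j}=c_{j2}=1$ for $j\ge3$, and let all other weights be $0$. In every tour node 2 has a neighbour other than node 1, so every lift has value at least $1-nM$. The solution

$$1\to2^*\to2\to1^*\to3\to3^*\to\cdots\to n\to n^*\to1$$

is not a lift in either direction, and its value is $M-nM$. So for $M\le1$ some optimal solution is not a lift.

Finally, the exchange in Section 2 applies to any solution of finite value that is not a lift in either direction. Under (1), no such solution is 2-optimal in the sense of Lin [7]. The remark in [3, Section 4] that finite solutions are 2-optimal should therefore be read as referring to lifts only.
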